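\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[textfont=it,tableposition=above,font=small]{caption}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\RPD}{\textsf{\textbf{RPD}}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MAD}{\mathsf{MAD}}
\newcommand{\med}{\mathsf{med}}
\newcommand{\PP}[1]{\mathcal{P}(#1)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bp}{\varepsilon^{\mathrm{norm}}}
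\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\st}{\,\colon\,}

\title{The regularized projection depth median: Breakdown in norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of the regularized projection depth on a Hilbert space is known to have breakdown point $1/2$ when its error is measured only along the directions that the depth retains. We show that this result does not extend to the classical breakdown point, defined through the norm. For a fixed regularization parameter $\beta>0$ and dimension at least two, the norm breakdown point
(i) is strictly below $1/2$ for every distribution that has an atomless projection in some retained direction, and
(ii) equals $(1-2p)/(2-2p)$ for symmetric distributions with unimodal projections, where $p$, assumed below $1/2$, is the infimum of the masses of the central slabs of half-width $\beta$.
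In practice, $\beta$ is a quantile of the projected median absolute deviations. For this version, at non-degenerate Gaussian and Student distributions and for a law of directions that charges no hyperplane through the origin,
(iii) the norm breakdown point is $1/2$ if and only if the space is finite-dimensional, and
(iv) in infinite dimension its infimum over Gaussian distributions is zero.
We also construct a distribution with bounded support in infinite dimension that has no median.
\end{abstract}

\bigskip
\noindent\textbf{Keywords:}
breakdown point; functional data analysis; projection depth; median absolute deviation; robust statistics

\medskip
\noindent\textbf{MSC 2020:}
62G35; 62H12; 62R10

\section{Introduction}\label{sec1}

A location estimator is trusted on contaminated data only if a minority of the observations cannot carry it arbitrarily far. The smallest fraction of contamination that can do so is the breakdown point. For translation equivariant estimators it is at most $1/2$ \citep{LR91}, and attaining this value is one of the main reasons to use a median.

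In Euclidean spaces, the median of the projection depth has asymptotic breakdown point $1/2$ \citep{Tyler94,Zuo03}, and its maximum bias is well understood \citep{ZCY04}. For functional data, the same breakdown point is attained by the spatial median and, in the $L^1$ norm, by the coordinatewise median \citep{Kemperman87,CC14b}. The projection depth itself, however, degenerates in infinite dimension \citep{CC14a}. Following an idea developed for the halfspace depth by \citet{YDL25}, \citet{BNY25} removed the degeneracy by discarding the directions in which the data have little spread.

To describe their proposal, let $P$ be the distribution of a random element $X$ of a separable Hilbert space $\HH$ with unit sphere $\Sp$. Write $m_P(v)=\med[\inner{X,v}]$ and $s_P(v)=\MAD[\inner{X,v}]$ for the median and the median absolute deviation (MAD) of a projection.\footnote{When the medians of a real random variable form an interval, its midpoint is used, both in $\med$ and in $\MAD$.} For $\beta>0$, the retained directions and the outlyingness of $x\in\HH$ are
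\begin{equation}\label{eq:def}
\VV_\beta(P)=\set{v\in\Sp\st s_P(v)\ge\beta},
\qquad
O_\beta(x;P)=\sup_{v\in\VV_\beta(P)}\frac{\abs{\inner{x,v}-m_P(v)}}{s_P(v)} .
\end{equation}
If $\VV_\beta(P)\ne\emptyset$, the \emph{regularized projection depth} (\RPD{}) of $x$ is $(1+O_\beta(x;P))^{-1}$. An \emph{\RPD{} median} is a maximizer of the depth over the closed linear span of $\VV_\beta(P)$. We denote the set of these maximizers by $M_\beta(P)$, and a chosen element by $\theta(P)$.

Now let $P'=(1-\varepsilon)P+\varepsilon Q$ be a contaminated distribution. \citet[Theorem~10]{BNY25} proved that for $\varepsilon<1/2$ the quantity
\begin{equation}\label{eq:weak}
\sup_{v\in\VV_\beta(P')}\abs{\inner{\theta(P')-\theta(P),v}}
\end{equation}
is bounded over all $Q$ with $\VV_\beta(P')\neq\emptyset$. \citet[Theorem~4]{BNY26} obtained the corresponding result for a data-driven $\beta$. Both papers point out that this is weaker than the classical requirement that $\norm{\theta(P')-\theta(P)}$ be bounded, and neither determines the classical breakdown point. As far as we know, these are the only breakdown results for the \RPD{} median.

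The directions in~\eqref{eq:weak} depend on the contamination. It can therefore move the median and, at the same time, remove the directions in which the movement would be seen. Our first theorem says that this is possible for practically every distribution.

\begin{theorem}[Breakdown before one half]\label{thm:early}
Let $\dim(\HH)\ge2$, $\beta>0$ and $X\sim P$. Suppose that $\inner{X,v}$ has no atoms for at least one $v\in\VV_\beta(P)$. Then there is $\varepsilon<1/2$ with the following property. For each $N>0$ there is a distribution $Q$ on six points such that, for $P'=(1-\varepsilon)P+\varepsilon Q$, the sets $\VV_\beta(P')$ and $M_\beta(P')$ are non-empty and every $\theta\in M_\beta(P')$ satisfies $\norm{\theta}>N$.
\end{theorem}

No symmetry or moments are needed, and the phenomenon occurs already in the plane. In the construction, $\VV_\beta(P')$ has non-empty interior in $\Sp$, so the contaminated depth is well defined and its directions span $\HH$.

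\subsection*{Contributions and structure of the paper}

Section~\ref{sec2} defines the norm breakdown point. This needs some care because, contrary to \citet[Theorem~6]{BNY25}, an \RPD{} median need not exist. Section~\ref{sec3} contains the main results. For fixed $\beta$, we compute the norm breakdown point at symmetric distributions with unimodal projections. For the quantile choice of $\beta$ and a class of Gaussian scale mixtures, we show that the dimension decides whether the value $1/2$ is attained. Section~\ref{sec4} transfers the constructions to random samples. All proofs are collected in the Appendix.

\subsection*{Notations}

The Borel probability measures on $\HH$ and $\Sp$ are denoted by $\PP{\HH}$ and $\PP{\Sp}$, the Dirac measure at $x$ by $\delta_x$, and the standard normal distribution function by $\Phi$. We abbreviate $x_v=\inner{x,v}$. For a measure $R$ on $\HH$, an expression such as $R(x_v>t)$ stands for $R(\set{x\st x_v>t})$. A \emph{cap} of radius $r>0$ about $v_0\in\Sp$ is the set $\set{v\in\Sp\st\norm{v-v_0}\le r}$. Once a direction $v$ is fixed, the open \emph{slab} of radius $r$ about $m\in\R$ is $\set{x\st\abs{x_v-m}<r}$, and closed slabs are defined likewise. A Gaussian distribution is non-degenerate if its covariance operator is injective. For a contaminated distribution $P'$ we write $m'=m_{P'}$ and $s'=s_{P'}$.

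\section{Breakdown point in norm}\label{sec2}

We begin with the existence of the median.

\begin{theorem}[A distribution without a median]\label{thm:none}
Let $\dim(\HH)=\infty$ and $\beta>0$. There is $P\in\PP{\HH}$ with bounded support and $\VV_\beta(P)\ne\emptyset$ whose \RPD{} has supremum $1$ over $\HH$, but does not attain it. In particular, $M_\beta(P)=\emptyset$.
\end{theorem}

The existence argument of \citet{BNY25} uses weak boundedness of the depth regions. These regions are bounded along each vector in the span of $\VV_\beta(P)$, but they need not be bounded along the vectors in its closure. We therefore restrict the next definition to contaminations for which a median exists, and we prove existence whenever it is used.

\begin{definition}
The \emph{norm breakdown point} of the \RPD{} median at $P\in\PP{\HH}$ is
\begin{equation}\label{eq:bp}
\bp_\beta(P)=\inf\set{\varepsilon\in[0,1]\st\sup_Q\norm{\theta((1-\varepsilon)P+\varepsilon Q)}=\infty},
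\end{equation}
where $Q$ runs through those elements of $\PP{\HH}$ for which the contaminated direction set and the contaminated median set are both non-empty.
\end{definition}

Subtracting $\theta(P)$ inside the norm would not change~\eqref{eq:bp}. The definition is favorable to the estimator, since a failure to be defined does not count as breakdown. All our results hold for every selection $\theta$ from the median set.

The median is under control as long as the retained directions determine the norm. Call $\VV\subseteq\Sp$ \emph{$\delta$-norming}, for $\delta>0$, if $\sup_{v\in\VV}\abs{x_v}\ge\delta\norm{x}$ for all $x\in\HH$. The next result adds this condition to the argument that \citet{BNY25} used for~\eqref{eq:weak}.

\begin{theorem}[Norming direction sets]\label{thm:norming}
Let $P\in\PP{\HH}$, $\beta>0$ and $P(\norm{x}\le q)>1/2$. If $\VV_\beta(P)$ is $\delta$-norming, then its span is dense, $M_\beta(P)\neq\emptyset$, and
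\[
\norm{\theta}\le\delta^{-1}\left(q+2q^2/\beta\right)\quad\text{for all }\theta\in M_\beta(P).
\]
A set that contains a cap of radius $r\le1$ is $(r/3)$-norming.
\end{theorem}

For $\varepsilon<1/2$, any $q$ with $(1-\varepsilon)P(\norm{x}\le q)>1/2$ serves all contaminations at once. With $\beta$ fixed, breakdown below $1/2$ thus requires a direction set squeezed arbitrarily close to a hyperplane.

\section{Main results}\label{sec3}

Subsection~\ref{sec3.1} treats a fixed parameter $\beta$, and Subsection~\ref{sec3.2} a parameter that adapts to the distribution.

\subsection{Fixed regularization parameter}\label{sec3.1}

We say that $X\sim P$ is \emph{unimodally symmetric} about $\mu\in\HH$ if each projection $\inner{X-\mu,v}$ either vanishes almost surely or has an even density that is non-increasing on $(0,\infty)$. Gaussian distributions, their scale mixtures, and centrally symmetric log-concave distributions are examples.

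\begin{theorem}[Exact breakdown point]\label{thm:exact}
Let $\dim(\HH)\ge2$, let $X\sim P$ be unimodally symmetric about $\mu$, and let $0<\beta<\beta_{\max}=\sup_{v\in\Sp}s_P(v)$. Put
\[
p_\beta=\inf_{v\in\Sp}\pr\left(\abs{\inner{X-\mu,v}}\le\beta\right).
\]
Then $0<p_\beta<1/2$ and
\begin{equation}\label{eq:exact}
\bp_\beta(P)=\frac{1-2p_\beta}{2-2p_\beta}.
\end{equation}
For $\varepsilon$ below this value, the direction set and the median set are non-empty under every contamination. For $\varepsilon$ strictly between this value and $1/2$, contaminations on six points move the whole median set arbitrarily far.
\end{theorem}

The right-hand side of~\eqref{eq:exact} is the contamination level at which a point mass at $\mu$ reduces the largest projected MAD to $\beta$. It is the inverse of the classical implosion bias curve of the MAD; see \citet{MZ93} and \citet{RC93}. That a collapsing MAD matters for projection statistics goes back to \citet{Tyler94}, who studied finite samples. Here a bounded shrinkage of the MAD suffices. Clearly, such a shrinkage can empty the direction set. Theorem~\ref{thm:exact} shows that at exactly the same level it can also produce a well-defined median at an arbitrary distance.

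For a Gaussian distribution, formula~\eqref{eq:exact} depends only on the ratio $r=\beta/\beta_{\max}$:
\[
\bp_\beta(P)=\frac{3-4\Phi(r\,\Phi^{-1}(3/4))}{4-4\Phi(r\,\Phi^{-1}(3/4))}.
\]
It decreases from $1/2$ to $0$ as the regularization becomes stronger; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Breakdown points of the \RPD{} median at a Gaussian distribution, in any dimension at least two.}\label{tab}
\begin{tabular}{l|cccccc}
$\beta/\beta_{\max}$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $0.99$\\
\hline
along retained directions, as in~\eqref{eq:weak} & $0.5$ & $0.5$ & $0.5$ & $0.5$ & $0.5$ & $0.5$\\
in norm & $0.472$ & $0.423$ & $0.321$ & $0.184$ & $0.081$ & $0.009$
\end{tabular}
\end{table}

\subsection{Regularization parameter chosen as a quantile}\label{sec3.2}

For applications, \citet{BNY25,BNY26} fix a level $u\in(0,1)$ and a law of directions $\nu\in\PP{\Sp}$, and use the parameter
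\[
\beta_u(P)=\inf\set{t\ge0\st\nu(\set{v\st s_P(v)\le t})\ge u}.
\]
Let $\bp_{u,\nu}(P)$ be defined by~\eqref{eq:bp}, with the median of each contaminated distribution $P'$ computed at its own parameter $\beta_u(P')$, which is required to be positive. Following \citet{BNY26}, we call $\nu$ \emph{smooth} if it charges no hyperplane through the origin.

This rule defeats the mechanism behind Theorem~\ref{thm:exact}. If the MADs shrink, so does the threshold, and the retained directions always have $\nu$-measure at least $1-u$. One may therefore hope that the rule restores the breakdown point $1/2$. We test this at \emph{regular Gaussian mixtures}, by which we mean the distributions of
\begin{equation}\label{eq:mix}
X=\mu+\Theta\,G,
\end{equation}
where $G$ is centered non-degenerate Gaussian, and $\Theta>0$ is independent of $G$ with $\E[1/\Theta]<\infty$. The class contains the non-degenerate Gaussian and Student distributions.

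\begin{theorem}[The dimension decides]\label{thm:quantile}
Let $u\in(0,1)$, $\nu\in\PP{\Sp}$, and let $P$ be a regular Gaussian mixture.
\begin{enumerate}[label=\upshape{(Q\arabic*)}]
\item\label{Q1}(\textbf{Finite dimension}) If $\dim(\HH)<\infty$ and $\nu$ is smooth, then $\bp_{u,\nu}(P)=1/2$.
\item\label{Q2}(\textbf{Infinite dimension}) If $\dim(\HH)=\infty$, then $\bp_{u,\nu}(P)<1/2$. If $\nu$ is smooth, then also $\bp_{u,\nu}(P)>0$.
\item\label{Q3}(\textbf{No uniform guarantee}) If $\dim(\HH)=\infty$, then the infimum of $\bp_{u,\nu}$ over the non-degenerate Gaussian distributions is $0$.
\end{enumerate}
\end{theorem}

The upper bound in~\ref{Q2} is the hardest result of the paper. It holds however small $u$ is, for every eigenvalue sequence, and even if $\nu$ is chosen with knowledge of $P$. The proof has two steps. First, we build a contamination that makes the MAD almost constant on most directions, and not appreciably larger on any direction. The quantile threshold is then almost equal to the largest MAD. Second, four remote atoms shift the projected medians inside two thin wedges of directions, and nowhere else. The shift raises the MAD slightly, so that only directions in the wedges are retained. In infinite dimension an arbitrarily thin wedge can carry almost all of $\nu$; in finite dimension, for smooth $\nu$, it cannot.

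The rise of the MAD is only quadratic in the shift, and the possible shift becomes smaller as the first step becomes more accurate. The main technical work, in Lemma~\ref{lem:flat}, is to make the error of the first step smaller than the square of the shift.

\begin{remark}
We do not have a formula for $\bp_{u,\nu}(P)$ in infinite dimension, and the contamination level used for~\ref{Q2} may be very close to $1/2$. The distributions used for~\ref{Q3} have many equal leading eigenvalues.
\end{remark}

\section{An application: Contaminated samples}\label{sec4}

Our constructions do not rely on exact ties. They survive uniformly small changes of the projected medians and MADs, and are therefore visible in data. Let $\widehat P'_n$ denote the empirical distribution of the first $n$ terms of an independent sequence drawn from $P'$.

\begin{theorem}[Breakdown of the sample median]\label{thm:sample}
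Let $P$ be a regular Gaussian mixture with center $\mu$.
\begin{enumerate}[label=\upshape{(\alph*)}]
\item Let $\dim(\HH)\ge2$, $0<\beta<\beta_{\max}$ and $\bp_\beta(P)<\varepsilon<1/2$. For each $N>0$ there is $P'=(1-\varepsilon)P+\varepsilon Q$ such that, almost surely for all large $n$, the set $M_\beta(\widehat P'_n)$ is non-empty and each of its points is at distance greater than $N$ from $\mu$.
\item Let $\dim(\HH)=\infty$, $u\in(0,1)$ and $\nu\in\PP{\Sp}$. There is $\varepsilon<1/2$ for which the conclusion of~{\upshape(a)} holds with $\beta$ replaced by $\beta_u(\widehat P'_n)$.
\end{enumerate}
\end{theorem}

The theorem concerns the exact sample depth. We do not study its approximation by finitely many random directions.

\section{Conclusion}

The breakdown point $1/2$ of the \RPD{} median along retained directions cannot be upgraded to the norm. With a fixed parameter, the upgrade fails under the mild assumption of Theorem~\ref{thm:early}, and under unimodal symmetry~\eqref{eq:exact} is the best possible replacement. With the quantile rule and a smooth law of directions, the upgrade holds at regular Gaussian mixtures precisely in finite dimension.

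The loss comes from discarding directions. Suppose that one keeps all of $\Sp$ in~\eqref{eq:def} and divides by $\max\{s_P(v),\beta\}$. The proof of Theorem~\ref{thm:norming}, with $\delta=1$, then shows that the depth is positive, that a median exists, and that all medians have norm at most $q+q\max\{2q,\beta\}/\beta$. This variant withstands every contamination level below $1/2$, at every distribution.

\appendix

\section{Proofs for Sections~\ref{sec1} and~\ref{sec2}}

Fix a probability measure and a direction $v$, and let $m$ and $s$ be the projected median and MAD. The following facts are immediate from the definitions.
\begin{enumerate}[label=\upshape{(M\arabic*)}]
\item\label{M1} If $\set{x_v>t}$ has mass less than $1/2$, then $m\le t$. If $\set{x_v<t}$ has mass less than $1/2$, then $m\ge t$.
\item\label{M2} If the open slab of radius $r$ about $m$ has mass greater than $1/2$, then $s<r$. If the closed one has mass less than $1/2$, then $s>r$.
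\item\label{M3} If a closed interval has projected mass greater than $1/2$, then it contains $m$, and $s$ is at most its length.
\end{enumerate}
The projected median is odd in $v$ and the projected MAD is even. By Fatou's lemma we also have:
\begin{enumerate}[label=\upshape{(M\arabic*)},start=4]
\item\label{M4} For a finite measure $R$, $z\in\HH$ and $r\ge0$, the map $v\mapsto R(\abs{x_v-z_v}\le r)$ is upper semicontinuous.
\end{enumerate}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:none}}]
By scaling, let $\beta=1$. Take orthonormal vectors $e_0,e_1,\dots$, and for $k\ge1$ put
\[
t_k=2^{-k}/10,\quad v_k=e_0\cos t_k+e_k\sin t_k,\quad y_k=2v_k-e_0,\quad z_k=(19e_0-e_k)/20 .
\]
All points of $C=\set{y_k,z_k\st k\ge1}$ lie within $1/10$ of $e_0$. Let $P_1$ be a probability measure on $C$ that charges each point, and let $P=(\delta_{-e_0}+\delta_0+P_1+\delta_{4e_0})/4$.

Consider $v\in\Sp$ with $c=\inner{e_0,v}\ge0$. If $c<1/3$, then $[-13/30,13/30]$ has projected mass at least $3/4$, so $s_P(v)<1$. Let $c\ge1/3$, and let $g_-$ and $g_+$ be the infimum and supremum of $y_v$ over $y\in C$. The medians of the projection form the interval $[0,g_-]$, so $m=m_P(v)=g_-/2$. The absolute deviations from $m$ of the points of $\set{0}\cup C$ have supremum $g_+-m$. Those of the other two atoms are $c+m$ and $4c-m$, and $g_+-m<c+m<4c-m$. Hence
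\[
s_P(v)=\frac{(g_+-m)+(c+m)}2=\sup_{y\in C}\inner{\frac{y+e_0}2,v}.
\]
Now $(y_k+e_0)/2=v_k\to e_0$, while $\norm{(z_k+e_0)/2}=\sqrt{1522}/40<1$. Therefore $\VV_1(P)$ consists of $\pm e_0$ and the $\pm v_k$, and $s_P=1$ on this set. In the direction $v_k$ the infimum $g_-$ is attained at $z_k$, and we get
\[
m_P(e_0)=19/40,\qquad m_P(v_k)=(19\cos t_k-\sin t_k)/40 .
\]
The point $(19e_0-e_1-\dots-e_n)/40$ lies in the span of $\VV_1(P)$ and has outlyingness $\sin(t_{n+1})/40\to0$. A point $x$ of outlyingness $0$ would satisfy $\inner{x,e_k}=-1/40$ for all $k\ge1$, which contradicts Bessel's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:norming}}]
No non-zero vector is orthogonal to a norming set, so the span is dense. By~\ref{M3}, $\abs{m_P}\le q$ and $s_P\le2q$ on $\Sp$. Thus
\[
O_\beta(0;P)\le q/\beta,\qquad O_\beta(x;P)\ge(\delta\norm{x}-q)/(2q).
\]
The function $O_\beta(\cdot;P)$ is convex, $(1/\beta)$-Lipschitz and coercive, so it attains its minimum on $\HH$. Comparing a minimizer with $0$ gives the bound.

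Next, take the cap of radius $r\le1$ about $v_0$, and a unit vector $x$ with its sign chosen so that $\inner{x,v_0}\ge0$. The normalization $v$ of $v_0+rx/2$ lies in the cap, and $x_v\ge(r/2)/(3/2)$.
\end{proof}

All our constructions below the level $1/2$ use the same device. Two nearby retained directions have clearly different projected medians, and yet one point fits all the retained medians well. A deepest point must fit them about as well, and so it must have a large norm.

\begin{definition}
A pair $(P,\beta)$ is an \emph{$N$-trap} if there are numbers $0<\beta_-<\beta<\beta_+$, $\Lambda\ge1$ and $\xi\ge0$, a point $x^*\in\HH$, and directions $v_1,v_2\in\Sp$ such that
\begin{enumerate}[label=\upshape{(T\arabic*)}]
\item\label{T1} $s_P\ge\beta_+$ at $v_2$ and on some cap about $v_1$, and $s_P(v_i)\le\Lambda\beta_-$ for $i=1,2$;
\item\label{T2} $\abs{x^*_v-m_P(v)}\le\xi$ for all $v\in\Sp$ with $s_P(v)\ge\beta_-$;
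\item\label{T3} $\abs{m_P(v_1)-m_P(v_2)}-2\Lambda\xi>N\norm{v_1-v_2}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trap}
If $(P,\beta)$ is an $N$-trap, then $\VV_\beta(P)$ has dense span, $M_\beta(P)\neq\emptyset$, and $\norm{\theta}>N$ for all $\theta\in M_\beta(P)$.
\end{lemma}

\begin{proof}
The first two claims follow from~\ref{T1} and Theorem~\ref{thm:norming}. By~\ref{T2}, a median $\theta$ satisfies $O_\beta(\theta;P)\le O_\beta(x^*;P)\le\xi/\beta_-$. By~\ref{T1}, $\abs{\inner{\theta,v_i}-m_P(v_i)}\le\Lambda\xi$ for $i=1,2$. Now~\ref{T3} gives $\abs{\inner{\theta,v_1-v_2}}>N\norm{v_1-v_2}$.
\end{proof}

A translation of the distribution leaves the MADs unchanged and translates the depth. When the direction set has dense span, it also translates the median set. To prove breakdown at a level $\varepsilon$, we may thus translate $P$ as we like and then construct an $N$-trap for every $N$.

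\begin{lemma}\label{lem:six}
Let $\dim(\HH)\ge2$, $\beta>0$ and $\varepsilon\in(0,1/2)$. Suppose that the projection of $P$ on $v_*\in\Sp$ has no atoms. Put
\[
p=P(\abs{x_{v_*}}\le\beta),\quad a=\tfrac12-(1-\varepsilon)p,\quad b=\varepsilon-a,\quad R=(1-\varepsilon)P+a\,\delta_0+b\,\delta_{-\beta v_*},
\]
and assume that $a,b>0$. Suppose that, for some $\kappa\in(0,\beta)$, every $v\in\Sp$ is of one of the following two types, and that $v_*$ is of type~{\upshape I}.
\begin{enumerate}[label=\upshape{\Roman*.}]
\item Both $R(x_v>0)$ and $R(x_v<0)$ are at most $\frac12-\kappa$, and $(1-\varepsilon)P(\abs{x_v}\le\beta-\kappa)+\varepsilon\ge\frac12+\kappa$.
\item $R(x_v\in J)\ge\frac12+\kappa$ for some closed interval $J$ of length $\beta-\kappa$.
\end{enumerate}
Then for each $N$ there is a distribution $Q$ on six points such that $((1-\varepsilon)P+\varepsilon Q,\beta)$ is an $N$-trap.
\end{lemma}

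\begin{proof}
\emph{Step 1: The contamination.} Fix $0<\eta<\min\{\kappa/6,b/3\}$. The caps
\[
U=\set{v\in\Sp\st\inner{v,v_*}\ge(\beta-2c)/(\beta+2c)}
\]
shrink to $v_*$ as $c\downarrow0$. The distribution function of $x_{v_*}$ under $P$ is uniformly continuous, and by P\'olya's theorem that of $x_v$ converges to it uniformly as $v\to v_*$. So we can fix $0<c<\kappa/10$ such that
\begin{equation}\label{eq:polya}
\abs{P(x_v\in J)-P(x_{v_*}\in J')}<\eta
\end{equation}
whenever $v\in U$ and $J,J'$ are intervals, or half-lines of the same orientation, whose corresponding endpoints differ by at most $3c$.

Take a unit vector $e\perp v_*$, and put $v_1=v_*\cos t+e\sin t$ and $v_2=v_*\cos t-e\sin t$. Here $t>0$ is so small that $v_1,v_2$ are interior to $U$, and
\[
\cos 2t>1/2,\qquad(\beta+2c)\cos t>\beta+3c/2,\qquad c>2N\sin t .
\]
For $\gamma\in(0,c/2)$, to be chosen last, let $\varepsilon Q$ consist of the following atoms:
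\[
\begin{array}{ll@{\qquad\quad}ll}
A_1=c\,v_1 & \text{of mass } a_1, & A_2=-c\,v_2 & \text{of mass } a_2,\\[2pt]
B_1=-(\beta-c+2\gamma)v_1 & \text{of mass } 2\eta, & B_2=(\beta-c+2\gamma)v_2 & \text{of mass } 2\eta,\\[2pt]
C=-(\beta+2c)v_* & \text{of mass } b-3\eta, & S=(3\beta/\sin t)\,e & \text{of mass } 2\eta,
\end{array}
\]
where $a_1=\frac12-3\eta-R(x_{v_*}>0)$ and $a_2=\frac12-R(x_{v_*}<0)$. Since $v_*$ is of type~I, we have $a_1,a_2>3\eta$. Also $a_1+a_2=a-3\eta$, so the masses add up to $\varepsilon$. By construction,
\begin{equation}\label{eq:balance}
(1-\varepsilon)P(x_{v_*}>0)+a_1+2\eta=(1-\varepsilon)P(x_{v_*}<0)+a_2+2\eta+(b-3\eta)=\tfrac12-\eta .
\end{equation}
Note that $P'=(1-\varepsilon)P+\varepsilon Q$ arises from $R$ by relocating mass $6\eta$ and moving the rest by at most $2c$.

\emph{Step 2: Only two small caps and their antipodes can be retained.} Put
\[
U_i=\set{v\in\Sp\st\inner{v,v_i}\ge(\beta-c-\gamma)/(\beta-c+2\gamma)},\qquad i=1,2 .
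\]
We claim that $s'(v)<\beta-\gamma$ whenever $v\notin\pm U_1\cup\pm U_2$.

If $v$ is of type~II, then the $2c$-neighborhood of $J$ has projected $P'$-mass at least $\frac12+\kappa-6\eta>\frac12$. Hence $s'(v)\le\beta-\kappa+4c<\beta-\gamma$ by~\ref{M3}.

Let $v$ be of type~I. Then $P'(x_v>c)\le R(x_v>0)+6\eta<\frac12$, and similarly on the left, so $\abs{m'(v)}\le c$. If $v\notin\pm U$, then the open slab of radius $\beta-c$ about $m'(v)$ contains $A_1$, $A_2$, $C$ and $\set{\abs{x_v}\le\beta-\kappa}$. Its mass is at least $\frac12+\kappa-6\eta$, and~\ref{M2} applies. In the remaining case we may assume that $v\in U$. The open slab of radius $\beta-\gamma$ about $m'(v)$ then contains $A_1$, $A_2$, $B_1$ and $B_2$. By~\eqref{eq:polya}, its mass exceeds
\begin{equation}\label{eq:both}
(1-\varepsilon)p-\eta+(a-3\eta)+4\eta=\tfrac12 .
\end{equation}
This proves the claim.

\emph{Step 3: Medians in the two caps.} As $\gamma\downarrow0$, the cap $U_i$ shrinks to $v_i$. For small $\gamma$ we thus have $U_1\cup U_2\subset U$, and for $v\in U_1\cup U_2$,
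\[
\max\set{\inner{B_1,v},\inner{C,v}}<\inner{A_2,v}<\inner{A_1,v}<\inner{B_2,v}.
\]
Moreover, $\inner{S,v}>c$ on $U_1$ and $\inner{S,v}<-c$ on $U_2$. For $v\in U_1$, \eqref{eq:polya} and~\eqref{eq:balance} give
\[
P'(x_v<\inner{A_1,v})<\tfrac12,\qquad P'(x_v>\inner{A_1,v})<\tfrac12+2\eta-a_1<\tfrac12 .
\]
The same inequalities hold on $U_2$ for $A_2$ and $a_2$, with left and right exchanged. Hence $m'(v)=\inner{A_i,v}$ on $U_i$. In particular, $m'(v_1)=c$ and $m'(v_2)=-c$.

\emph{Step 4: The trap.} Take $\beta_\pm=\beta\pm\gamma$, $\Lambda=2$, $\xi=c/4$ and $x^*=(c/\sin t)e$. In the direction $v_i$, the atoms $B_i$, $C$ and $S$ project at distance greater than $\beta+\gamma$ from the median. This persists on a smaller cap about $v_i$. There the closed slab of radius $\beta+\gamma$ about the median has mass less than
\[
(1-\varepsilon)p+\eta+(a-3\eta)+2\eta=\tfrac12 ,
\]
so $s'>\beta_+$. On the other hand, the open slab of radius $\beta+3\gamma$ about $m'(v_i)$ contains $A_1,A_2,B_1,B_2$. As in~\eqref{eq:both}, $s'(v_i)<\beta+3\gamma\le2\beta_-$. This is~\ref{T1}.

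Since $\inner{x^*-A_i,v_i}=0$, we have $\abs{x^*_v-m'(v)}\le(\norm{x^*}+c)\norm{v-v_i}$ on $U_i$. For small $\gamma$ this is at most $c/4$, and Step~2 gives~\ref{T2}. Finally, \ref{T3} reads $c>2N\sin t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:early}}]
Let $v_*\in\VV_\beta(P)$ be such that $\inner{X,v_*}$ has a continuous distribution function $F$. No interval of length $\beta$ has full projected mass, since a shorter one would then have mass above $1/2$, contradicting~\ref{M3}. So there is $t_0$ with $F(t_0)>0$ and $F(t_0+\beta)<1$. As $F(\inner{X,v_*})$ is uniformly distributed, the support of $P$ contains a point $z$ with
\[
0<F(z_{v_*})<\min\set{F(t_0),1-F(t_0+\beta)}.
\]
Translate $z$ to the origin. Then $0<P(x_{v_*}<0)<P(x_{v_*}>\beta)$. In the notation of Lemma~\ref{lem:six}, it follows that
\[
0<p<P(x_{v_*}>0)<1 .
\]
As $\varepsilon\uparrow1/2$, we have $a\to(1-p)/2>0$ and $b\to p/2>0$. If at the same time $v\to v_*$, then
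\[
R(x_v>0)\to\tfrac12P(x_{v_*}>0)<\tfrac12,\qquad R(x_v<0)\to\tfrac12\left(P(x_{v_*}<0)+p\right)<\tfrac12 .
\]
Hence there are $\vartheta\in(0,1)$, $\kappa_0>0$ and $\varepsilon_0<1/2$ such that, for $\varepsilon\in(\varepsilon_0,1/2)$, we have $a,b>0$, and both of these masses are at most $\frac12-\kappa_0$ whenever $\abs{\inner{v,v_*}}\ge1-\vartheta$.

The ball $B=\set{\norm{x}\le\vartheta\beta/4}$ has positive probability. Fix $\varepsilon\in(\varepsilon_0,1/2)$ with $(1-\varepsilon)P(B)+\varepsilon>1/2$, and take $\kappa$ small. Directions with $\abs{\inner{v,v_*}}\ge1-\vartheta$ are then of type~I. In any other direction, $B$ and $-\beta v_*$ project into an interval of length $(1-\vartheta)\beta+\vartheta\beta/2$, so the direction is of type~II. Lemmas~\ref{lem:six} and~\ref{lem:trap} finish the proof.
\end{proof}

\section{Proofs for Section~\ref{sec3.1}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
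Translate $\mu$ to the origin; all direction sets below contain a cap, so this is harmless. Each function $F_v(t)=P(\abs{x_v}\le t)$ is concave on $[0,\infty)$, and so it increases strictly until it reaches $1$. Thus $s_P(v)>\beta$ implies $F_v(\beta)<1/2$, which gives $p_\beta<1/2$. For large $q$, concavity gives $p_\beta\ge(\beta/q)P(\norm{x}\le q)>0$. Let $\varepsilon_0$ be the right-hand side of~\eqref{eq:exact}. It solves $(1-\varepsilon_0)p_\beta+\varepsilon_0=1/2$.

Let $\varepsilon<\varepsilon_0$. Then $(1-\varepsilon)F_v(\beta)+\varepsilon<1/2$ for some $v$, and by~\ref{M4} for all $v$ in a cap. By unimodality, no slab of radius $\beta$ in the direction $v$ has $P$-mass above $F_v(\beta)$. By~\ref{M2}, the cap lies in $\VV_\beta(P')$ for every $Q$. Theorem~\ref{thm:norming} shows that the medians exist and are bounded uniformly in $Q$.

Let $\varepsilon_0<\varepsilon<1/2$. Choose $v_*$ with $p=F_{v_*}(\beta)<1/2$; this projection has a density. In Lemma~\ref{lem:six} we have $a>0$ and
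\[
0<b=(1-\varepsilon)p+\varepsilon-\tfrac12<\varepsilon/2 .
\]
For every $v$, both $R(x_v>0)$ and $R(x_v<0)$ are at most $(1-\varepsilon)/2+b<1/2$. By concavity, $F_v(\beta-\kappa)\ge(1-\kappa/\beta)p_\beta$. Hence all directions are of type~I for small $\kappa$, and Lemmas~\ref{lem:six} and~\ref{lem:trap} apply.
\end{proof}

\section{Proofs for Section~\ref{sec3.2}}

We first show that four atoms cause breakdown once the MAD is sufficiently flat. In this section $w\in\Sp$ is a fixed direction, and we write $\omega=\omega(v)=\inner{w,v}$.

\begin{lemma}\label{lem:switch}
Let $\dim(\HH)=\infty$. Let $A\subset\Sp$ be a Borel set with $\nu(A)>\max\{u,1-u\}$ on which $\abs{\omega}\ge\omega_0$, where $0<\omega_0\le1/2$. Let
\[
R=R^\circ+a\,(\delta_{cw}+\delta_{-cw})
\]
have total mass $1-4\eta$, where $R^\circ$ is a measure that is symmetric about $0$ and has $0$ in its support. Suppose that $0<2\eta<a$, $0<8c\le r_0<r_1$, and
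\begin{enumerate}[label=\upshape{(S\arabic*)}]
\item\label{S1} $R(\abs{x_v}<r_0)>1/2$ for all $v\in\Sp$;
\item\label{S2} $R^\circ(\abs{x_v}\le c)<2\eta$ for $v\in A\cup\{w\}$;
\item\label{S3} $R(\abs{x_v-c\omega}\le r_0)<1/2<R(\abs{x_v-c\omega}<r_1)$ for $v\in A$;
\item\label{S4} $R(\abs{x_v-c\omega}\le r_1)<1/2$ for $v=w$.
\end{enumerate}
Then for each $N$ there are $y_1,\dots,y_4\in\HH$ such that, for $P'=R+\eta\sum_j\delta_{y_j}$, the pair $(P',\beta_u(P'))$ is an $N$-trap.
\end{lemma}

\begin{proof}
By~\ref{M4}, the inequalities in~\ref{S2} and~\ref{S4} hold on a cap $U$ about $w$. Fix $\delta\in(0,1/8)$ such that $4\delta$ is less than the radius of $U$ and $3c/16>4\delta N$. Fix $L>2(r_1+c)/\omega_0$. For a unit vector $e\perp w$, to be chosen below, the four points are
\[
L\left(w\pm e/\delta\right),\qquad L\left(-w\pm(e/\delta-4w)\right).
\]
With $t=t(v)=\inner{e,v}/\delta$, they project to $L(\omega\pm t)$ and $L(-\omega\pm(t-4\omega))$. Define the disjoint wedges
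\[
W_1=\set{v\in\Sp\st\abs{t}<\abs{\omega}},\qquad W_2=\set{v\in\Sp\st\abs{t-4\omega}<\abs{\omega}}.
\]
On $W_1$, both projections of the first pair have the sign of $\omega$. On $W_2$, both projections of the second pair have the sign of $-\omega$. Outside its wedge, a pair has one non-negative and one non-positive projection. Define the core $W_i'\subset W_i$ by replacing ``$<\abs{\omega}$'' with ``$\le\abs{\omega}/2$'' and requiring $\abs{\omega}\ge\omega_0$. On the cores, all four projections exceed $r_1+c$ in absolute value.

\emph{Step 1: All directions.} By symmetry of $R$, each of $P'(x_v>c\abs{\omega})$ and $P'(x_v<-c\abs{\omega})$ is at most $R^\circ(\HH)/2+4\eta=\frac12+2\eta-a<\frac12$. Hence $\abs{m'(v)}\le c\abs{\omega}$, and~\ref{S1} gives
\begin{equation}\label{eq:smax}
s'(v)<r_0+c\le9r_0/8\qquad\text{for all }v\in\Sp .
\end{equation}
If $v\notin W_1\cup W_2$ and $h>0$, then $P'(x_v>h)\le R(x_v>h)+2\eta<\frac12$, because $0$ is in the support of $R$. The same holds on the left, so $m'(v)=0$. By~\ref{S1},
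\begin{equation}\label{eq:off}
s'(v)<r_0\qquad\text{for }v\notin W_1\cup W_2 .
\end{equation}
If $v\in W_1$ and $\omega>0$, then $P'(x_v<0)\le\frac12-2\eta+\eta$, so $m'(v)\ge0$. The other cases are symmetric, and we obtain
\begin{equation}\label{eq:range}
\abs{m'(v)-c\omega/2}\le c/2\ \text{ on }W_1,\qquad\abs{m'(v)+c\omega/2}\le c/2\ \text{ on }W_2 .
\end{equation}

\emph{Step 2: The cores.} Let $v\in(A\cup U)\cap W_1'$ with $\omega>0$. By~\ref{S2},
\[
P'(x_v<c\omega)\le\tfrac12-2\eta+\tfrac12R^\circ(\abs{x_v}\le c)+\eta<\tfrac12 .
\]
With Step~1 and the symmetric cases, this shows that for $v\in A\cup U$ we have $m'(v)=c\omega$ on $W_1'$ and $m'(v)=-c\omega$ on $W_2'$. In these directions, a slab of radius at most $r_1$ about the median contains none of the four points. By~\ref{S3}, \ref{S4} and the symmetry of $R$,
\begin{equation}\label{eq:levels}
r_0<s'<r_1\ \text{ on }A\cap W_1',\qquad s'>r_1\ \text{ on }U\cap(W_1'\cup W_2').
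\end{equation}

\emph{Step 3: The threshold.} Let $e$ run through an orthonormal sequence in $w^\perp$. Then $t(v)\to0$ for each $v$, so $\nu(A\cap W_1')\to\nu(A)$. Fix $e$ with $\nu(A\cap W_1')>\max\{u,1-u\}$. By~\eqref{eq:levels}, $\nu(s'\le r_0)<u<\nu(s'<r_1)$. Therefore $r_0<\beta_u(P')<r_1$.

\emph{Step 4: The trap.} Take $\beta_-=r_0$, $\beta_+=r_1$, $\Lambda=9/8$, $\xi=3c/4$, and
\[
v_1=w,\qquad v_2=\frac{w+4\delta e}{\sqrt{1+16\delta^2}},\qquad x^*=\frac c2\,w-\frac{c}{4\delta}\,e .
\]
The direction $v_1$ is interior to $U\cap W_1'$, and $v_2\in U\cap W_2'$. So~\eqref{eq:smax} and~\eqref{eq:levels} give~\ref{T1}. Next,
\[
x^*_v=c\omega/2-ct/4=-c\omega/2-c(t-4\omega)/4 ,
\]
so~\eqref{eq:off} and~\eqref{eq:range} give~\ref{T2}. Finally, $m'(v_1)-m'(v_2)=c+c(1+16\delta^2)^{-1/2}\ge15c/8$, while $2\Lambda\xi=27c/16$ and $\norm{v_1-v_2}\le4\delta$. Thus~\ref{T3} follows from $3c/16>4\delta N$.
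\end{proof}

From now on $P$ is given by~\eqref{eq:mix} with $\mu=0$. After rescaling $\Theta$, we may assume that the covariance operator $\Sigma$ of $G$ has norm $1$. Put $\sigma(v)=\norm{\Sigma^{1/2}v}$. Then $\inner{X,v}$ is distributed as $\sigma(v)Y$, where $Y$ has a positive even density $g$ that does not depend on $v$. This density is continuous because $\E[1/\Theta]<\infty$.

A thin slab near the origin therefore has $P$-mass nearly proportional to $1/\sigma(v)$. To make the MAD flat, we need a contamination that places a matching amount of mass \emph{outside} the slab. This means writing $1/\sigma(v)$, up to a constant, as a mixture of indicators of caps. Representations by signed mixtures of halfspace indicators, with bounds free of the dimension, are familiar from \citet{Barron93}. Here the mixture must be positive, and the approximation must be one-sided on the whole sphere.

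\begin{lemma}\label{lem:flat}
Let $\dim(\HH)=\infty$, let $K\subset\Sp$ be compact, and let $\zeta\in(0,1/4)$. There are numbers $c,\ell\in(0,\zeta)$ and a finite measure $\Xi$ on $\HH$, symmetric about $0$ and charging no hyperplane that misses $0$, such that the function
\[
\EE(v,m,r)=\frac{2r}{\sigma(v)}-\frac25-\Xi(\abs{x_v-m}>r)
\]
and the measure $\Xi$ have the following properties.
\begin{enumerate}[label=\upshape{(F\arabic*)}]
\item\label{F1} $\EE(v,0,1+\ell\zeta)\ge c^2$ for all $v\in\Sp$.
\item\label{F2} Let $v\in K$, $z\in[-1,1]$ and $\alpha\in[0,1]$. Then $\EE(v,cz,1+\ell\alpha)$ is at least $c^2$ if $\alpha\ge z^2+\zeta$, and at most $-c^2$ if $\alpha\le z^2-\zeta$.
\item\label{F3} $\Xi(\abs{x_v}\le c)\le\zeta$ for all $v\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma_0=\min_K\sigma\in(0,1]$, $\gamma=\sigma_0^2/256$ and $\tau=\operatorname{tr}\Sigma<\infty$. Let $\Pi_n$ be the orthogonal projection onto the span $\HH_n$ of the $n$ leading eigenvectors of $\Sigma$. By compactness, we can fix $d\ge3$ such that
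\begin{equation}\label{eq:d}
\norm{v-\Pi_dv}^2\le\gamma/2048\qquad\text{for }v\in K .
\end{equation}
The construction depends on a large parameter $\kappa$. Set
\[
c=e^{-3\gamma\kappa},\qquad\ell=\kappa c^2/2 .
\]
All asymptotic statements refer to $\kappa\to\infty$ and are uniform over the indicated ranges. For $y\ge0$ define
\[
f(y)=\int_0^{\kappa/2}e^{-\lambda y^2/2}\,\frac{\mathrm d\lambda}{\sqrt{2\pi\lambda}} .
\]
For $y>0$ we have $f(y)=\bigl(2\Phi(y\sqrt{\kappa/2})-1\bigr)/y$, and so
\begin{equation}\label{eq:f}
0\le1/y-f(y)\le e^{-\kappa y^2/4}/y .
\end{equation}
Choose $n=n(\kappa)\ge d$ so large that $\norm{v-\Pi_nv}^2\le e^{-\kappa}$ on $K$, and $\abs{f(\sigma(\Pi_nv))-f(\sigma(v))}\le e^{-\kappa}$ whenever $\norm{v}\le2$. The second requirement can be met because $\Sigma$ is compact. Let $Z$ be centered Gaussian on $\HH_n$ with covariance $I/\kappa$.

\emph{Step 1: A Gaussian deconvolution.} Let $\Sigma_n$ be the restriction of $\Sigma$ to $\HH_n$. For $0\le\lambda\le\kappa/2$ and $x\in\HH_n$, put
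\[
\rho_\lambda(x)=\det(I-\lambda\Sigma_n/\kappa)^{-1/2}\exp\left(-\frac\lambda2\inner{\Sigma_n(I-\lambda\Sigma_n/\kappa)^{-1}x,x}\right).
\]
A Gaussian integral in each eigen-coordinate gives $\E\rho_\lambda(x+Z)=e^{-\lambda\sigma(x)^2/2}$. Also, $e^{-\lambda\sigma(x)^2}\le\rho_\lambda(x)\le e^{\tau/2}$. Define the even functions
\[
\bar\rho=\int_0^{\kappa/2}\rho_\lambda\,\frac{\mathrm d\lambda}{\sqrt{2\pi\lambda}},\qquad\rho=\left(\bar\rho-\tfrac15\right)_+ .
\]
Then $\norm{\rho}_\infty=O(\sqrt\kappa)$ and $\E\bar\rho(x+Z)=f(\sigma(x))$. If $\sigma(x)\le3$, then $\bar\rho(x)\ge f(\sqrt{18})$, which exceeds $1/5$ for large $\kappa$. Moreover,
\[
\pr(\sigma(Z)>1)\le e^{-\kappa/4}\,\E e^{\kappa\sigma(Z)^2/4}\le e^{\tau/2-\kappa/4}.
\]
Taking the positive part therefore has a negligible effect, and
\begin{equation}\label{eq:J}
J(v):=\E\rho(\Pi_nv+Z)=f(\sigma(v))-\tfrac15+o(c^2)\qquad\text{for }\norm{v}\le2 .
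\end{equation}

\emph{Step 2: The measure.} Put $T(x)=(1+\gamma)\norm{\Pi_dx}$, and for Borel sets $B\subseteq\HH$ define
\[
\Xi(B)=\E\left[\rho(Z)\int_0^{T(Z)}\one_B(Z/t)\,\kappa e^{\kappa t-\kappa/2}\dd t\right].
\]
This measure is symmetric. It charges no hyperplane that misses $0$, since a ray from $0$ meets such a hyperplane at most once. For a standard Gaussian vector $G_d$ in $\R^d$ and $h>0$, Gaussian concentration gives $\E e^{h\norm{G_d}}\le e^{h\sqrt d+h^2/2}$ \citep[Theorem~5.5]{BLM13}. With $h=(1+\gamma)\sqrt\kappa$ we obtain, for large $\kappa$,
\begin{equation}\label{eq:mass}
\Xi(\HH)\le\norm{\rho}_\infty e^{-\kappa/2}\,\E e^{\kappa T(Z)}\le\norm{\rho}_\infty e^{(\gamma+\gamma^2/2)\kappa+2\sqrt{d\kappa}}\le e^{2\gamma\kappa}.
\end{equation}

Let $v\in K$. Conditionally on $\norm{\Pi_dZ}$ and $Z-\Pi_dZ$, the variable $Z_v$ is a constant plus $\norm{\Pi_dZ}\norm{\Pi_dv}$ times one coordinate of a uniform point on the unit sphere of $\R^d$. Since $d\ge3$, this coordinate has density at most $\sqrt d$. The conditional probability of $\abs{Z_v}\le c\,T(Z)$ is thus at most $4c\sqrt d$. By the bounds in~\eqref{eq:mass},
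\[
\Xi(\abs{x_v}\le c)\le\norm{\rho}_\infty e^{-\kappa/2}\,\E\left[e^{\kappa T(Z)}\one\{\abs{Z_v}\le c\,T(Z)\}\right]\le4\sqrt d\,e^{-\gamma\kappa}.
\]
This proves~\ref{F3} for large $\kappa$.

\emph{Step 3: Masses of halfspaces.} For $v\in\HH$, let
\[
\Psi(v)=\Xi(x_v>1)=e^{-\kappa/2}\,\E\left[\rho(Z)\left(e^{\kappa\min\{Z_v,T(Z)\}}-1\right)_+\right].
\]
The positive part here lies between $e^{\kappa Z_v}\one\{Z_v\le T(Z)\}-1$ and $e^{\kappa Z_v}$. The law of $Z'=\Pi_nv+Z$ has density $\exp(\kappa x_v-\kappa\norm{\Pi_nv}^2/2)$ with respect to the law of $Z$. Hence, with $k(v)=\exp(\kappa(\norm{\Pi_nv}^2-1)/2)$,
\begin{equation}\label{eq:sandwich}
0\le k(v)J(v)-\Psi(v)\le\norm{\rho}_\infty\left(e^{-\kappa/2}+k(v)\,\pr(Z'_v>T(Z'))\right).
\end{equation}
For $v\in\Sp$ we have $k(v)\le1$, so \eqref{eq:f}, \eqref{eq:J} and~\eqref{eq:sandwich} give $\Psi(v)\le1/\sigma(v)-1/5+o(c^2)$. As $\sigma(v)\le1$,
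\[
\EE(v,0,1+\ell\zeta)\ge\frac{2(1+\ell\zeta)}{\sigma(v)}-\frac25-2\Psi(v)\ge\kappa c^2\zeta-o(c^2).
\]
This proves~\ref{F1} for large $\kappa$.

Now let $v=v'/y$ with $v'\in K$ and $\abs{y-1}\le2c$. Put $v^\perp=(\Pi_n-\Pi_d)v$. By~\eqref{eq:d} and $\kappa c\to0$, for large $\kappa$ we have
\[
k(v)\le2,\quad\norm{v}\le1+\gamma/2,\quad\norm{\Pi_dv}\ge3/4,\quad\norm{v^\perp}^2\le\gamma/1024,\quad\sigma(v)\ge\sigma_0/2 .
\]
In particular, $Z'_v\le(1+\gamma/2)\norm{\Pi_dZ'}+\norm{v^\perp}^2+\inner{Z,v^\perp}$. So the event $Z'_v>T(Z')$ implies that $\norm{\Pi_dZ'}<1/2$ or $\inner{Z,v^\perp}>\gamma/8$. In the first case, the component of $Z$ along $\Pi_dv$ is below $-1/4$. The Gaussian tail bound yields
\[
\pr(Z'_v>T(Z'))\le e^{-\kappa/32}+e^{-8\gamma\kappa}\le2e^{-8\gamma\kappa}.
\]
The right-hand side of~\eqref{eq:sandwich} is therefore $O(\sqrt\kappa\,e^{-8\gamma\kappa})=o(c^2)$. The error in~\eqref{eq:f} at $\sigma(v)$ is $O(e^{-16\gamma\kappa})=o(c^2)$. Using~\eqref{eq:J} and the choice of $n$, and renaming $v'$ as $v$, we arrive at
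\begin{equation}\label{eq:Psi}
\Psi(v/y)=e^{\kappa(y^{-2}-1)/2}\left(\frac{y}{\sigma(v)}-\frac15\right)+o(c^2)\qquad\text{for }v\in K,\ \abs{y-1}\le2c .
\end{equation}

\emph{Step 4: The effect of a shift.} Let $v\in K$, $m=cz$ and $r=1+\ell\alpha$. Then $\abs{r\pm m-1}\le2c$ for large $\kappa$. By symmetry, $\Xi(\abs{x_v-m}>r)=\Psi(v/(r+m))+\Psi(v/(r-m))$. So~\eqref{eq:Psi} gives
\[
\EE(v,m,r)=-\chi(r+m)-\chi(r-m)+o(c^2),\qquad\chi(y)=\left(e^{\kappa(y^{-2}-1)/2}-1\right)\left(\frac y{\sigma(v)}-\frac15\right).
\]
Put $\phi=1/\sigma(v)-1/5\in[4/5,1/\sigma_0]$. We have $\chi(1)=0$, $\chi'(1)=-\kappa\phi$, and $\chi''(y)=\kappa^2\phi\,(1+o(1))$ for $\abs{y-1}\le2c$. By Taylor's formula,
\[
\EE(v,m,r)=2\kappa\phi\,\ell\alpha-\kappa^2\phi\,(\ell^2\alpha^2+c^2z^2)(1+o(1))+o(c^2)=\kappa^2c^2\phi\left(\alpha-z^2+o(1)\right).
\]
This proves~\ref{F2} for large $\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:quantile}}]
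For $\varepsilon<1/2$, let $s_-(\varepsilon)$ and $s_+(\varepsilon)$ be the infimum and the supremum of the MAD over all $\varepsilon$-contaminations of the law of $Y$. By~\ref{M2} and~\ref{M3}, $0<s_-(\varepsilon)\le s_+(\varepsilon)<\infty$. Since $g$ is positive, \ref{M1} and~\ref{M2} show that both tend to $\MAD[Y]$ as $\varepsilon\to0$. For every $Q$,
\begin{equation}\label{eq:env}
s_-(\varepsilon)\,\sigma(v)\le s'(v)\le s_+(\varepsilon)\,\sigma(v),\qquad s_-(\varepsilon)\,q_u\le\beta_u(P')\le s_+(\varepsilon)\,q_u ,
\end{equation}
where $q_u>0$ is the $u$-quantile of $\sigma$ under $\nu$.

\emph{Part~\ref{Q1}.} As $\delta\downarrow0$, the upper semicontinuous functions $e\mapsto\nu(\set{v\st\abs{\inner{e,v}}\le\delta})$ decrease to $0$ on the compact sphere. By Dini's theorem, there is $\delta>0$ for which the function is below $1-u$ everywhere. Every set of $\nu$-measure at least $1-u$ is then $\delta$-norming. This applies to all contaminated direction sets. By~\eqref{eq:env} and Theorem~\ref{thm:norming}, the medians exist and are uniformly bounded for each $\varepsilon<1/2$. For $\varepsilon>1/2$, let $Q$ be the translate of $P$ by $y$. Then $P'$ is a $(1-\varepsilon)$-contamination of $Q$, so its medians stay within a fixed distance of $y$. Let $\norm{y}\to\infty$.

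\emph{Part~\ref{Q2}, lower bound.} The leading eigenspace of $\Sigma$ is finite-dimensional, so it lies in a hyperplane through the origin. If $\nu$ is smooth, it follows that $q_u<1$. For small $\varepsilon$ we then have $s_+(\varepsilon)q_u/s_-(\varepsilon)<1$. By~\eqref{eq:env}, every contaminated direction set contains the non-empty open set $\set{v\in\Sp\st\sigma(v)>s_+(\varepsilon)q_u/s_-(\varepsilon)}$, which does not depend on $Q$. Theorem~\ref{thm:norming} applies.

\emph{Choice of $w$ and $A$.} Let $\dim(\HH)=\infty$. The set of $w\in\Sp$ with $\nu(\abs{\omega}<1/2)>\max\{u,1-u\}$ is open by Fatou's lemma. It is non-empty, since it contains all late terms of any orthonormal sequence. The set of $w$ with $\nu(\omega=0)=0$ is dense, because by Fubini's theorem it contains $G/\norm{G}$ almost surely. Fix $w$ in both sets. By inner regularity, there are a compact $A\subset\Sp$ and $\omega_0>0$ with
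\[
\nu(A)>\max\{u,1-u\},\qquad\omega_0\le\abs{\omega}\le1/2\ \text{ on }A .
\]
Put $K=A\cup\{w\}$.

\emph{Part~\ref{Q2}, upper bound.} Let $\sigma_0=\min_K\sigma$, and apply Lemma~\ref{lem:flat} with $\zeta=\min\{\omega_0^2/2,\sigma_0/40\}$. From now on $\Xi$, $c$ and $\ell$ are fixed, and $o(1)$ refers to a new parameter $b\downarrow0$. Let $\Xi_b$ be the image of $\Xi$ under $x\mapsto bx$, and put
\begin{gather*}
h=\frac{b\,g(0)}2,\qquad\varepsilon=\frac12-\frac h5,\qquad\eta=\frac h{20},\qquad2a=\varepsilon-4\eta-h\,\Xi(\HH),\\
R^\circ=(1-\varepsilon)P+h\,\Xi_b,\qquad R=R^\circ+a\,(\delta_{bcw}+\delta_{-bcw}).
\end{gather*}
Then $a\to1/4$, the measure $R$ has mass $1-4\eta$, and adding four atoms of mass $\eta$ to $R$ gives an $\varepsilon$-contamination of $P$. We verify the assumptions of Lemma~\ref{lem:switch} for small $b$, with $bc$ in place of $c$ and with
\[
r_0=b(1+\ell\zeta),\qquad r_1=b(1+\ell/2).
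\]
The inequalities $2\eta<a$ and $8bc\le r_0<r_1$ are clear.

Let $\sigma_*=\min\{\sigma_0,1/(1+\Xi(\HH))\}$. By continuity of $g$ at $0$,
\[
(1-\varepsilon)P(\abs{x_v-bm}\le br)=h\left(2r/\sigma(v)+o(1)\right),
\]
uniformly over $v\in\Sp$ with $\sigma(v)\ge\sigma_*$, $\abs{m}\le c$ and $0\le r\le2$. If also $r\ge1$, then the slab contains $\pm bcw$ in its interior, and its boundary has $R$-measure zero. Since $\varepsilon-4\eta=\frac12-\frac{2h}5$, we obtain
\begin{equation}\label{eq:key}
R(\abs{x_v-bm}<br)=R(\abs{x_v-bm}\le br)=\tfrac12+h\left(\EE(v,m,r)+o(1)\right).
\end{equation}

For $\sigma(v)\ge\sigma_*$, condition~\ref{S1} follows from~\eqref{eq:key} and~\ref{F1}. If $\sigma(v)<\sigma_*$, the $P$-mass of a central slab is at least its value for $\sigma_*$. Hence
\[
R(\abs{x_v}<r_0)\ge\tfrac12+h\left(2/\sigma_*-\tfrac25-\Xi(\HH)+o(1)\right)>\tfrac12 .
\]
For $v\in K$, property~\ref{F3} and $c<\zeta\le\sigma_0/40$ give
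\[
R^\circ(\abs{x_v}\le bc)\le h\left(2c/\sigma_0+\zeta+o(1)\right)\le h\left(\tfrac3{40}+o(1)\right)<2\eta ,
\]
which is~\ref{S2}. On $A$ we have $\zeta\le\omega^2-\zeta$ and $1/2\ge\omega^2+\zeta$. So~\ref{S3} follows from~\eqref{eq:key} and~\ref{F2} with $z=\omega$ and $\alpha\in\{\zeta,1/2\}$. Likewise, \ref{S4} is the case $z=1$, $\alpha=1/2$.

Fix one sufficiently small $b$. Lemmas~\ref{lem:switch} and~\ref{lem:trap} give $\bp_{u,\nu}(P)\le\varepsilon<1/2$.

\emph{Part~\ref{Q3}.} Keep $w$, $A$ and $K$. Fix any $\varepsilon\in(0,1/2)$, and put $\eta=\varepsilon/10$ and $a=3\eta$. For $m\in\R$, let $r(m)>0$ solve
\[
(1-\varepsilon)\left(\Phi(m+r)-\Phi(m-r)\right)+2a=\tfrac12 .
\]
The function $r(\cdot)$ is even and strictly increasing on $[0,\infty)$. Choose $c>0$ with $8c\le r(0)$ and $2\Phi(2c)-1<2\eta$. Then choose
\[
r(0)<r_0<r(c\omega_0),\qquad r(c/2)<r_1<r(c).
\]
In a fixed orthonormal basis, let $P_k$ be the centered Gaussian distribution with independent coordinates whose variances are $1$ for $j\le k$ and $2^{-j}$ for $j>k$. Its projected standard deviations are at most $1$ on $\Sp$, and they tend to $1$ uniformly on $K$ as $k\to\infty$. Take $R^\circ=(1-\varepsilon)P_k$ in Lemma~\ref{lem:switch}. All slabs in~\ref{S1}, \ref{S3} and~\ref{S4} contain $\pm cw$. Condition~\ref{S1} holds because $r_0>r(0)$, and \ref{S2}--\ref{S4} hold for large $k$ by the choice of $c$, $r_0$ and $r_1$. Hence $\bp_{u,\nu}(P_k)\le\varepsilon$ for large $k$.
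\end{proof}

\section{Proofs for Section~\ref{sec4}}

We use the following result of \citet[Lemma~12]{BNY25}. If every one-dimensional projection of $P'\in\PP{\HH}$ has connected support, then
\begin{equation}\label{eq:unif}
\Delta_n=\sup_{v\in\Sp}\max\set{\abs{m_{\widehat P'_n}(v)-m'(v)},\abs{s_{\widehat P'_n}(v)-s'(v)}}\to0\quad\text{almost surely}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sample}}]
Translate $\mu$ to the origin. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:quantile} provide, for every $N$, an $\varepsilon$-contamination $P'$ such that $(P',\beta)$ in case~(a), or $(P',\beta_u(P'))$ in case~(b), is an $N$-trap. All projections of $P'$ have support $\R$, so~\eqref{eq:unif} holds. Moreover, $|\beta_u(\widehat P'_n)-\beta_u(P')|\le\Delta_n$.

Keep $x^*$, $v_1$, $v_2$ and $\Lambda$, and replace $(\beta_-,\beta_+,\xi)$ by $(\beta_-+\Delta_n,\beta_+-\Delta_n,\xi+\Delta_n)$. Then~\ref{T1} and~\ref{T2} hold for $\widehat P'_n$. Once $\Delta_n$ is small, the threshold lies strictly between the new values of $\beta_-$ and $\beta_+$, and the strict inequality~\ref{T3} persists. Lemma~\ref{lem:trap} completes the proof.
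\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{Barron93}
Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 930--945.

\bibitem[Bo\v{c}inec et~al.(2025)]{BNY25}
Bo\v{c}inec, F., Nagy, S., Yeon, H., 2025. Projection depth for functional data: Theoretical properties. arXiv:2512.20452.

\bibitem[Bo\v{c}inec et~al.(2026)]{BNY26}
Bo\v{c}inec, F., Nagy, S., Yeon, H., 2026. Projection depth for functional data: Practical issues, computation and applications. arXiv:2602.22877.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford.

\bibitem[Chakraborty and Chaudhuri(2014a)]{CC14a}
Chakraborty, A., Chaudhuri, P., 2014a. On data depth in infinite dimensional spaces. Ann. Inst. Statist. Math. 66, 303--324.

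\bibitem[Chakraborty and Chaudhuri(2014b)]{CC14b}
Chakraborty, A., Chaudhuri, P., 2014b. The deepest point for distributions in infinite dimensional spaces. Stat. Methodol. 20, 27--39.

\bibitem[Kemperman(1987)]{Kemperman87}
Kemperman, J.H.B., 1987. The median of a finite measure on a Banach space, in: Dodge, Y. (Ed.), Statistical Data Analysis Based on the $L_1$-Norm and Related Methods. North-Holland, Amsterdam, pp. 217--230.

\bibitem[Lopuha\"a and Rousseeuw(1991)]{LR91}
Lopuha\"a, H.P., Rousseeuw, P.J., 1991. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. Ann. Statist. 19, 229--248.

\bibitem[Martin and Zamar(1993)]{MZ93}
Martin, R.D., Zamar, R.H., 1993. Bias robust estimation of scale. Ann. Statist. 21, 991--1017.

\bibitem[Rousseeuw and Croux(1993)]{RC93}
Rousseeuw, P.J., Croux, C., 1993. Alternatives to the median absolute deviation. J. Amer. Statist. Assoc. 88, 1273--1283.

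\bibitem[Tyler(1994)]{Tyler94}
Tyler, D.E., 1994. Finite sample breakdown points of projection based multivariate location and scatter statistics. Ann. Statist. 22, 1024--1044.

\bibitem[Yeon et~al.(2025)]{YDL25}
Yeon, H., Dai, X., L\'opez-Pintado, S., 2025. Regularized halfspace depth for functional data. J. R. Stat. Soc. Ser. B Stat. Methodol. 87.

\bibitem[Zuo(2003)]{Zuo03}
Zuo, Y., 2003. Projection-based depth functions and associated medians. Ann. Statist. 31, 1460--1490.

\bibitem[Zuo et~al.(2004)]{ZCY04}
Zuo, Y., Cui, H., Young, D., 2004. Influence function and maximum bias of projection depth based estimators. Ann. Statist. 32, 189--218.

\end{thebibliography}

\end{document}
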